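\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Zh}{\hat{\mathcal{Z}}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\bigskip\noindent\textbf{#1}\par\nopagebreak\smallskip}

\title{\bf Persistent Sampling:\\ Optimal Evidence Bounds for Any Number of Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy
\maketitle

\begin{abstract}
\noindent \emph{Persistent sampling} (PS) is a \emph{sequential Monte Carlo} (SMC) sampler that resamples from all earlier generations, using mixture weights built from its own estimates of the normalizing constants. Its existing guarantees are consistency and a bias of order $1/N$, for a fixed number $T$ of iterations and a growing number $N$ of particles per iteration. We prove finite-sample bounds that are governed by the total number $n$ of particles and allow any $N\ge1$ after an initial sample from the prior. The main result is a Bernstein inequality for the log evidence. Its constants are universal, its variance term is explicit in the effective sample sizes, and the Markov kernels need only mix from a warm start. If $J$ tempering steps of bounded $\chi^2$ divergence join the prior to the posterior, then $\mathcal O(J^2\varepsilon^{-2}\log(1/\delta))$ particles, plus a term of lower order in $1/\varepsilon$, give accuracy $\varepsilon$ with probability $1-\delta$. We prove a matching lower bound. With spectral gap $\gamma$ the cost is $\tilde{\mathcal O}(J^2/(\gamma\varepsilon^2))$ Markov transitions, against the $\mathcal O(J^3/(\gamma\varepsilon^2))$ known for waste-free SMC. For bounded likelihoods we also obtain a bias and a mean squared error of order $1/(NT)$ without any mixing assumption. The leading constant of the mean squared error changes from polynomial to exponential in the dimension when the contraction rate of the moving step crosses $1/2$.
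\end{abstract}

\section{Introduction}

\emph{Sequential Monte Carlo} (SMC) samplers approximate a posterior distribution and its normalizing constant, the \emph{evidence}, by carrying particles along a path that starts at the prior \citep{ddj}. Each iteration reweights, resamples and moves the most recent generation. Older generations take no further part, so each generation has to represent its target on its own.

\emph{Persistent sampling} (PS), introduced by \citet{ks}, keeps every generation and treats the accumulated pool as a sample from a mixture of the past targets. The mixture density involves unknown normalizing constants, which PS replaces by its earlier estimates. Each estimate is therefore a nonlinear function of all the previous ones, and each particle can descend from any earlier generation. \citet{ks} state that the estimates are consistent and that the evidence has relative bias at most $C_T/N+\mathcal O(N^{-2})$. They assume a likelihood bounded above and below, uniformly ergodic kernels, and temperature increments bounded away from zero. Their constant $C_T$ grows with the number $T$ of iterations. These results do not say how many particles a given accuracy requires, or whether a large pool can make up for small generations.

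We answer both questions for deterministic schedules. Theorem~\ref{thm:main} replaces consistency by a concentration inequality whose variance term is
\[
V=\frac1{\mathrm{ESS}_T}+\sum_{t=1}^{T-1}\frac{N}{\mathrm{ESS}_t^2},
\]
where $\mathrm{ESS}_t$ is the population effective sample size of the pool. The inequality applies even when $N=1$. It determines the worst-case number of particles that PS needs, up to a constant factor when the accuracy is small and up to logarithms otherwise. We also improve the bias from $\mathcal O(1/N)$ to $\mathcal O(1/(NT))$ while removing the ergodicity assumption, and we identify how much mixing keeps the asymptotic variance polynomial.

The mixture weights go back to the balance heuristic of \citet{veach} and were used adaptively by \citet{amis}. We know of no finite-sample analysis of PS, and the closest results concern other estimators. With exact independent samples, the order $J^2/\varepsilon^2$ for a path of $J$ steps is classical for products of importance sampling estimates; see \citet{svv}, and \citet{guo} for optimal bounds in the Gibbs oracle model. \citet{mic} proves a Bernstein inequality for the multistate estimator of \citet{mbar}, for independent draws and under a sample size condition with a factor linear in the number of distributions. For SMC, \citet{lcv}, building on \citet{mms}, bound the cost of the evidence by $J^2/\varepsilon^2$ times a $\beta$-mixing time, a quantity that a spectral gap does not control. Under a spectral gap $\gamma$ they obtain $J^3/(\gamma\varepsilon^2)$ for the waste-free sampler of \citet{dau}. Our bound for PS is quadratic in $J$ under warm-start mixing, which follows from either of their assumptions. Finally, a transition at $1/2$ is familiar from P\'olya urns \citep{janson} and self-interacting Markov chains \citep{dm}, where it affects the rate of convergence. In PS it affects the dependence on the dimension.

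Section~\ref{sec:background} describes the algorithm and Section~\ref{sec:method} states the theorems. Section~\ref{sec:examples} applies them to explicit schedules and gives the lower bound. Section~\ref{sec:discussion} discusses their scope, and Appendix A contains the proofs.

\section{Background}\label{sec:background}

Let $\pi$ be a prior distribution on a standard Borel space $\Theta$, and let $\Lk:\Theta\to(0,\infty)$ be a likelihood with evidence $\Z=\pi(\Lk)<\infty$. We write $\mu(f)=\int f\,d\mu$. Given deterministic temperatures $0=\beta_0\le\dots\le\beta_T=1$, set
\[
\Z_t=\pi(\Lk^{\beta_t}),\qquad p_t=\Lk^{\beta_t}/\Z_t .
\]
The symbol $p_t$ denotes both this density with respect to $\pi$ and the corresponding distribution. The posterior is $\mathcal P=p_T$.

\subsection{Persistent Sampling}

Generation $t$ has $N_t\ge1$ particles, and $n=N_0+\dots+N_{T-1}$. Generation $0$ consists of independent draws from $\pi$, and $\Zh_0=1$. The algorithm of \citet{ks} has $N_t=N$, with time counted from $1$. A larger $N_0$ corresponds to their option of filling the first few generations with independent prior draws. For $t\ge1$ the algorithm proceeds as follows, and it stops after the reweighting step at time $T$.

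\subsubsection{Reweighting}

Let $S_t=\sum_{s<t}\sum_{i=1}^{N_s}\delta_{\theta_s^i}$ be the pool. Define
\begin{equation}\label{eq:ps}
\hat w_t=\frac{\Lk^{\beta_t}}{\sum_{s<t}N_s\Lk^{\beta_s}/\Zh_s},\qquad
\Zh_t=S_t(\hat w_t),\qquad
\eta_t(f)=\frac{S_t(\hat w_tf)}{\Zh_t}.
\end{equation}

\subsubsection{Resampling and Moving}

Multinomial resampling selects $N_t$ points from $\eta_t$. Each is moved by a fixed Markov kernel $\K_t$ that leaves $p_t$ invariant, usually several steps of a \emph{Markov chain Monte Carlo} (MCMC) algorithm. Given the past, the new particles $\theta_t^i$ are thus independent with law $\eta_t\K_t$.

\subsection{Computing Expectations}

The evidence is estimated by $\Zh=\Zh_T$, and $\mathcal P(f)$ by $\eta_T(f)$. To include generations produced at the posterior itself, one repeats the temperature $1$ in the schedule.

\section{Method}\label{sec:method}

\subsection{Effective Sample Size}

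We measure the quality of a schedule through the weights that PS would use if the normalizing constants were known:
\begin{equation}\label{eq:V}
D_t=\sum_{s<t}N_sp_s,\qquad w_t=\frac{p_t}{D_t},\qquad
\mathrm{ESS}_t=\frac1{p_t(w_t)},\qquad
V=\frac1{\mathrm{ESS}_T}+\sum_{t=1}^{T-1}\frac{N_t}{\mathrm{ESS}_t^2}.
\end{equation}
These quantities are deterministic. The number $\mathrm{ESS}_t$ is the population version of the effective sample size monitored by PS, and it can be much larger than $N_t$. Our conditions involve a level $\omega$ that the weights rarely or never exceed, and we put
\[
\Gamma=n\omega,\qquad \kappa=\Gamma\omega\log(e\Gamma)=\frac{\Gamma^2\log(e\Gamma)}{n}.
\]
In the examples, $\Gamma$ is roughly the length of the tempering path. Throughout, $c$ and $C$ denote positive universal constants and $C_\Gamma$ denotes a nondecreasing function of $\Gamma$ alone. Their values can change between occurrences.

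\subsection{Bias and Consistency}

\subsubsection{Concentration of Normalizing Constant Estimates}

\begin{theorem}[Concentration of Normalizing Constant Estimates]\label{thm:main}
Assume Conditions~\ref{C1} and~\ref{C2} below. For every $x\ge1$ with $\kappa x\le c$,
\begin{equation}\label{eq:main}
\PP\Bigl(\bigl|\log\Zh-\log\Z\bigr|>6\sqrt{Vx}+C\kappa x\Bigr)\le C\bigl(e^{-x}+n^8\tau\bigr).
\end{equation}
\end{theorem}

\begin{condition}[Weight tails]\label{C1}
The numbers $\omega\ge1/n$ and $\tau\ge0$ satisfy $p_t(w_t>\omega)\le\tau$ for $1\le t\le T$.
\end{condition}

This allows unbounded likelihoods, unbounded weights and arbitrarily small temperature increments.

\begin{condition}[Warm-start mixing]\label{C2}
For $1\le t<T$ and every measurable $\varphi$ with $|\varphi|\le1$,
\[
p_t\bigl(|\K_t\varphi-p_t(\varphi)|\bigr)\le\tau .
\]
\end{condition}

This holds if $\|\mu\K_t-p_t\|_{\rm TV}\le\tau/4$ for all probability measures $\mu\le2p_t$. To see it, take $\mu=(1+(g-p_t(g))/2)\,p_t$, where $g$ is the sign of $\K_t\varphi-p_t(\varphi)$. By Cauchy--Schwarz, it also holds after $\lceil\gamma^{-1}\log(1/\tau)\rceil$ steps of a reversible kernel with absolute spectral gap $\gamma$. The factor $n^8$ in Eq.~\eqref{eq:main} then costs only a logarithm in the number of MCMC steps.

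\subsubsection{Concentration of Posterior Expectations}

\begin{theorem}[Concentration of Posterior Expectations]\label{thm:post}
Under the hypotheses of Theorem~\ref{thm:main}, every measurable $f$ with $|f|\le1$ satisfies
\[
\PP\bigl(|\eta_T(f)-\mathcal P(f)|>C\sqrt{\kappa x}\bigr)\le C\bigl(e^{-x}+n^8\tau\bigr).
\]
\end{theorem}

\subsubsection{Bias Magnitude}

\begin{theorem}[Bias Magnitude]\label{thm:bias}
\emph{(a)} Assume only Condition~\ref{C3} below. For every measurable $f$ with $|f|\le1$, each of
\[
\bigl|\E\Zh/\Z-1\bigr|,\qquad \E\bigl(\Zh/\Z-1\bigr)^2,\qquad
\bigl|\E\eta_T(f)-\mathcal P(f)\bigr|,\qquad \E\bigl(\eta_T(f)-\mathcal P(f)\bigr)^2
\]
is at most $C_\Gamma/n$.

\emph{(b)} Under Conditions~\ref{C1} and~\ref{C2}, if $\Lk$ is bounded above and $\kappa\le c$, then
\[
\bigl|\E\Zh/\Z-1\bigr|\le C\kappa+C\,\frac{\sup\Lk}{\Z}\bigl(e^{-c/\kappa}+n^8\tau\bigr).
\]
\end{theorem}

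\begin{condition}[Bounded weights]\label{C3}
We have $\sup w_t\le\omega$ for $1\le t\le T$.
\end{condition}

This implies Condition~\ref{C1} for every $\tau$, since $1=\pi(D_Tw_T)\le n\omega$. If $\Lk$ is bounded above and $N_t=N$ for all $t$, it holds with $\omega=\sup\Lk/(N\Z)$, and $\Gamma$ does not depend on $N$. Part (a) therefore already gives the consistency statements and the $\mathcal O(1/N)$ bias of \citet{ks}, without ergodicity, a lower bound on the likelihood, or a minimal temperature increment.

\subsubsection{Mixing Threshold}

Define functions $h_t$ backward in time, and a number $\sigma^2$, by
\begin{equation}\label{eq:h}
h_{T-1}=w_T,\qquad h_{t-1}=h_t+N_tw_t\K_th_t,\qquad
\sigma^2=\sum_{t=0}^{T-1}N_t\Var_{p_t}(h_t).
\end{equation}

\begin{theorem}[Mixing Threshold]\label{thm:half}
Under Condition~\ref{C3}, $|\E(\Zh/\Z-1)^2-\sigma^2|\le C_\Gamma n^{-3/2}$. Moreover:

\emph{(a)} Suppose that $a,\lambda\ge0$, that $2\lambda+a\lambda^2<1$, and that for $1\le t<T$ we have $N_t\omega\le a$ and $\Var_{p_t}(\K_t\varphi)\le\lambda^2\Var_{p_t}(\varphi)$ for all bounded $\varphi$. Then
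\[
\sigma^2\le\Bigl(\frac{3+a}{1-2\lambda-a\lambda^2}\Bigr)^3V .
\]

\emph{(b)} Suppose that every $\K_t$ leaves every point in place with probability at least $\lambda\in[1/2,1]$. Then
\[
\sigma^2\ge\frac1n\exp\bigl\{(2\lambda-1)\,\mathrm{KL}(\mathcal P\,\|\,\pi)\bigr\}-\frac1{N_0}.
\]
\end{theorem}

\section{Examples}\label{sec:examples}

We first derive the complexity of PS under the overlap assumption used for SMC, and then show that it cannot be improved. The last two examples illustrate the bias and the mixing threshold.

\subsection{Paths with Bounded $\chi^2$ Steps}

Let $z(\beta)=\log\pi(\Lk^\beta)$. Suppose that $0=b_0<\dots<b_J=1$ satisfy
\begin{equation}\label{eq:ladder}
z(2b_{j+1}-b_j)-2z(b_{j+1})+z(b_j)\le\log2,\qquad 0\le j<J .
\end{equation}
This says that each of these tempered distributions has $\chi^2$ divergence at most $1$ from the preceding one, as in Assumption 3.2 of \citet{lcv}. Given integers $m,N\ge1$, we cross each interval in $m$ equal increments and then pause for $m$ iterations. That is, $T=2mJ$ and
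\[
\beta_{2mj+i}=b_j+(b_{j+1}-b_j)\min(i/m,1),\qquad 0\le i\le2m,\quad 0\le j<J .
\]
We take $N_0=mN$ and $N_t=N$ for $t\ge1$, so that $2mJN\le n\le3mJN$.

\begin{corollary}[Sample Complexity]\label{cor}
Let $\delta\in(0,1/e]$, $\tau=\delta n^{-8}$ and $q=\log(4/\tau)$. Assume Eq.~\eqref{eq:ladder} and Condition~\ref{C2}, and suppose that $m\ge q$ and $n\ge CJ^2q^4$. Then, with probability at least $1-C\delta$,
\[
\bigl|\log\Zh-\log\Z\bigr|\le C\left(J\sqrt{\frac{\log(1/\delta)}{n}}+\frac{J^2q^4}{n}\right).
\]
\end{corollary}

\noindent\textbf{Interpretation:} Accuracy $\varepsilon\le1$ is reached with probability $1-\delta$ using
\begin{equation}\label{eq:complexity}
n=\mathcal O\left(\frac{J^2}{\varepsilon^2}\log\frac1\delta+\frac{J^2}{\varepsilon}\log^4\frac{J}{\varepsilon\delta}\right)
\end{equation}
particles, for any $N$ between $1$ and $n/(3Jq)$. A single run suffices, with no median over repetitions. If the MCMC kernels at the temperatures used have absolute spectral gap $\gamma$, the number of Markov transitions is $\tilde{\mathcal O}(J^2/(\gamma\varepsilon^2))$, where $\tilde{\mathcal O}$ hides logarithms.

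\subsection{Gaussian Location Model}

Let $\pi=\mathcal N(0,1)$ and $\log\Lk(\theta)=\Lambda\theta$, with $\Lambda=J\sqrt{\log2}$. Then $z(\beta)=\Lambda^2\beta^2/2$, and Eq.~\eqref{eq:ladder} holds with $b_j=j/J$.

\begin{proposition}[Lower Bound]\label{prop}
In this model, let $\K_t(\theta,\cdot)=p_t$. For every schedule and all generation sizes,
\[
\PP\bigl(|\log\Zh-\log\Z|>\varepsilon\bigr)\ge\PP\bigl(|\mathcal N(0,1)|>\varepsilon\sqrt n/\Lambda\bigr).
\]
\end{proposition}

A failure probability $\delta\le1/e$ therefore requires $n\ge cJ^2\varepsilon^{-2}\log(1/\delta)$, even with perfect kernels. The first term of Eq.~\eqref{eq:complexity} is optimal in $J$, $\varepsilon$ and $\delta$ simultaneously.

\subsection{Bounded Likelihoods}\label{sec:bounded}

Suppose that $\log\sup\Lk-\pi(\log\Lk)\le B$ for some finite $B\ge1$. For $T\ge B$, take $\beta_t=t/T$, $m=\lceil T/B\rceil$, $N_0=mN$ and $N_t=N$ for $t\ge1$. Then $NT\le n\le2NT$. The slopes of the convex function $z$ are at least $\pi(\log\Lk)$, so $p_t/p_s\le e^{B(\beta_t-\beta_s)}$ for $s\le t$. The $mN$ most recent particles of the pool thus give $D_t\ge e^{-2}mNp_t$. Condition~\ref{C3} holds with
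\[
\omega=\frac{e^2B}{NT},\qquad \Gamma\le2e^2B .
\]
By Theorem~\ref{thm:bias}(a), the biases and mean squared errors are at most a function of $B$ divided by $NT$, for all invariant kernels. In particular, PS with $N=1$ is consistent as $T\to\infty$.

Mixing makes the constant polynomial. Jensen's inequality gives $\sup\Lk/\Z\le e^B$. If Condition~\ref{C2} holds with $\tau=e^{-B}n^{-9}$, and $n\ge CB^2\log(eB)(B+\log n)$, then Theorem~\ref{thm:bias}(b) yields
\[
\bigl|\E\Zh/\Z-1\bigr|\le\frac{CB^2\log(eB)}{NT}.
\]

\subsection{High-Dimensional Gaussian}

Let $\pi=\mathcal N(0,\mathbf I_d)$ with $d\ge2$, and $\Lk(\theta)=e^{-|\theta|^2/2}$. Here $B=d/2$ and $\mathrm{KL}(\mathcal P\|\pi)=\frac d2(\log2-\frac12)\ge0.09\,d$. Use the schedule of Section~\ref{sec:bounded} and the kernels $\K_t(\theta,\cdot)=\lambda\delta_\theta+(1-\lambda)p_t$. Fix $N$ and let $T\to\infty$. Then $N\omega\to0$ and $V\le\omega+n\omega^2\le Cd^2/n$, so Theorem~\ref{thm:half} gives
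\begin{align*}
\limsup_{T\to\infty}\,n\,\E(\Zh/\Z-1)^2&\le Cd^2/(1-2\lambda)^3&&\text{if }\lambda<1/2,\\
\liminf_{T\to\infty}\,n\,\E(\Zh/\Z-1)^2&\ge e^{0.09(2\lambda-1)d}-d&&\text{if }\lambda>1/2 .
\end{align*}
The threshold $1/2$ is therefore sharp. A finer schedule does not compensate for a moving step that leaves most particles in place.

\section{Discussion}\label{sec:discussion}

The accuracy of PS is controlled by the effective size of its pool. Once the prior has been sampled adequately, the later generations can be as small as one particle. Under warm-start mixing, the nonlinear effect of feeding the estimates back into the weights is of order $\kappa$, and the evidence attains the optimal order of error.

These results have limits. The temperatures and kernels are fixed in advance, so the adaptive choices used in practice are not covered, and resampling is multinomial. We count particles and Markov transitions, while updating the weights takes a further $\mathcal O(nT)$ arithmetic operations. Optimality refers to the number of particles needed for the evidence. We do not claim it for Theorem~\ref{thm:post}, for the bias bounds, or for the logarithms. Our comparison with SMC is between proved upper bounds on tempering paths. It does not show that PS has the smaller variance, and it does not settle the question of \citet{lcv} whether waste-free SMC also has quadratic cost.

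The main open problem is to extend Theorem~\ref{thm:main} to temperatures selected from the empirical effective sample size. It would also be useful to know whether the hypothesis of Theorem~\ref{thm:half}(a) suffices for a finite-sample bound of the same order at fixed confidence.

\section*{Appendix A\quad Proofs}

For $0\le s<t\le T$, write
\[
R_t=\frac{\Zh_t}{\Z_t},\qquad r_t=\log R_t,\qquad
\rho_{ts}=\frac{N_sp_s}{D_t},\qquad
H_t=\Bigl(\sum_{s<t}\frac{\rho_{ts}}{R_s}\Bigr)^{-1},
\]
with $R_0=1$ and $r_0=0$. Since $\sum_s\rho_{ts}=1$, the function $H_t$ is a harmonic mean of $R_0,\dots,R_{t-1}$. Eq.~\eqref{eq:ps} becomes
\begin{equation}\label{eq:basic}
R_t\,\eta_t(\varphi)=S_t(w_tH_t\varphi).
\end{equation}

\subsection*{A.1 Concentration of Normalizing Constant Estimates}

We compare $r_t$ with the solution of a linear recursion driven by independent particles. The remainder at each step is quadratic in the \emph{differences} between earlier errors. Their accumulated contribution is the variance of an additive functional of a Markov chain on the time indices, which we can bound without any mixing property of that chain.

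We assume that $\kappa$ is below a small universal constant and that $n^8\tau\le1$, since otherwise there is nothing to prove. Note that $T\le n$ and $1/n\le\omega\le\Gamma\omega\le\kappa\le1$. Two properties of tempering are used.
\begin{itemize}
\item[(T1)] The weight $w_t$ is a nondecreasing function of $\Lk$, and $D_s/D_t$ is a nonincreasing function of $\Lk$ for $1\le s\le t$. Indeed, $p_u/D_s$ is nondecreasing in $\Lk$ whenever $u\ge s$.
\item[(T2)] We have $p_u\ge\min(p_s,p_t)$ for $s\le u\le t$, because $\beta\log\Lk-z(\beta)$ is concave in $\beta$.
\end{itemize}

\step{A Markov Chain on the Time Indices}

Set $w_0=0$ and define the truncated weights
\[
\psi_{ts}=w_t\rho_{ts}\one\{w_t\le\omega,\ w_s\le\omega\},\qquad
\psi_t=\sum_{s<t}\psi_{ts}\le w_t\one\{w_t\le\omega\}.
\]
Consider the following decreasing chain, which stops at $0$. From $t\ge1$, draw $\theta\sim p_t$ and then an index $s$ with probability $\rho_{ts}(\theta)$. Move to $s$ if $w_t(\theta)$ and $w_s(\theta)$ are both at most $\omega$, and move to $0$ otherwise. This is a one-sided analogue of the overlap chain of multistate reweighting \citep[see][]{mic}. Its transition probabilities satisfy
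\[
P(t,s)=\pi(D_t\psi_{ts})\quad(1\le s<t),\qquad P(t,0)\ge\pi(D_t\psi_{t0}).
\]
Let $G(t,s)$ be the probability that the chain started at $t$ visits $s$, with $G(t,t)=1$. For a vector $v$, write $P_tv=\sum_{s<t}P(t,s)v_s$ and $\Var_tv=P_tv^2-(P_tv)^2$. We use the same row notation for other matrices.

\begin{lemma}\label{lem:green}
We have $G(t,s)\le N_s\omega$ for $1\le s<t$, and hence $\sum_{s=1}^tG(t,s)\le2\Gamma$. Moreover, $\sum_{s<t}\sup\psi_{ts}\le2\omega\log(e\Gamma)$.
\end{lemma}

\begin{proof}
For $1\le s<u$ we have $\rho_{us}=N_sw_s\sum_{j<s}\rho_{uj}$. Therefore $P(u,s)\le N_s\omega\sum_{j<s}P(u,j)$. The chain enters $\{0,\dots,s\}$ exactly once, so
\[
G(t,s)=\sum_{u>s}G(t,u)P(u,s)\le N_s\omega\sum_{u>s}G(t,u)\sum_{j\le s}P(u,j)=N_s\omega .
\]
Next let $s\ge1$. Where $\psi_{ts}$ is nonzero, it equals $N_sp_sp_t/D_t^2$, and $\max(p_s,p_t)\le\omega D_t$. By (T2), $(N_s+\dots+N_{t-1})\min(p_s,p_t)\le D_t$. Thus
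\[
\sum_{s=1}^{t-1}\sup\psi_{ts}
\le\omega\sum_{s=1}^{t-1}N_s\min\Bigl(\omega,\frac1{N_s+\dots+N_{t-1}}\Bigr)
\le\omega\int_0^n\min(\omega,1/y)\,dy=\omega\log(e\Gamma).
\]
Finally, $\psi_{t0}\le\omega$.
\end{proof}

\step{Fluctuations of Independent Particles}

Let $\bar\theta_t^i\sim p_t$ be independent, for $0\le t<T$ and $i\le N_t$. Their pools $\bar S_t$ satisfy $\E\bar S_t(g)=\pi(D_tg)$. Define
\[
\Xi(t,s)=\bar S_t(\psi_{ts})-\pi(D_t\psi_{ts}),\qquad
\xi_t=\sum_{s<t}\Xi(t,s),\qquad
\ell_t=\sum_{u=1}^tG(t,u)\xi_u .
\]
Then $\ell_0=0$ and $\ell_t=P_t\ell+\xi_t$. Define also $U_0=0$ and
\[
y_t=\sup_{\|v\|_\infty\le1}\bigl(\Xi_tv-P_tv^2\bigr),\qquad
U_t=\ell_t^2+\sum_{u=1}^tG(t,u)\bigl(\Var_u\ell+y_u\bigr).
\]
Clearly $y_t\ge0$. By symmetry, and by taking $v$ constant,
\begin{equation}\label{eq:offset}
|\Xi_tv|\le y_t+P_tv^2\quad\text{if }\|v\|_\infty\le1,\qquad\qquad
\xi_t^2\le4y_t\quad\text{if }y_t\le1 .
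\end{equation}
Penalized suprema such as $y_t$ were used by \citet{lrs}, and the rescaling argument below is the standard localization of \citet{bbm}.

We need Talagrand's inequality in the following form \citep{tal,massart}. Let $X_1,\dots,X_n$ be independent, not necessarily with the same law. Consider a countable family of tuples $(g_1,\dots,g_n)$ with $|g_i|\le b$ and $\sum_i\Var g_i(X_i)\le\nu$. Then $W=\sup|\sum_i(g_i(X_i)-\E g_i(X_i))|$ satisfies
\begin{equation}\label{eq:tal}
\PP\bigl(W>2\E W+C(\sqrt{\nu x}+bx)\bigr)\le e^{-x},\qquad x>0 .
\end{equation}
Our families are indexed linearly by subsets of Euclidean spaces, so we may pass to countable dense subfamilies.

\begin{lemma}\label{lem:U}
We have $\E U_t\le9\kappa$. For $0<x\le1/(\Gamma\omega)$,
\[
\PP\bigl(U_t>C(\kappa+\Gamma\omega x)\bigr)\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
Run the chain from $t$, independently of the particles. Let $\chi_u$ indicate a visit to $u$, and let $\|\cdot\|$ be the $L^2$ norm with respect to the chain alone. Put $A=\sum_{u\ge1}\chi_u\xi_u$. Its mean over the chain is $\ell_t$. Applying the law of total variance at each transition gives
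\[
\|A\|^2=\ell_t^2+\sum_{u=1}^tG(t,u)\Var_u\ell .
\]
As a function of the particles, $A$ is the centered sum of the independent vectors $a_j(\bar\theta_j^i)$, where $a_j=\sum_{u>j}\chi_u\psi_u$. By the Markov property and Lemma~\ref{lem:green},
\[
\|a_j\|^2\le2\sum_{j<s\le u\le t}G(t,u)G(u,s)\psi_u\psi_s\le8\Gamma^2\omega^2 .
\]
We have $\pi(D_u\psi_u^2)\le\omega$. For $1\le s<u$ we have
\[
\pi(D_s\psi_u\psi_s)\le p_s\bigl(w_u\one\{w_u\le\omega,\ w_s\le\omega\}\bigr)=P(u,s)/N_s .
\]
Using Lemma~\ref{lem:green} again,
\[
\sum_jN_jp_j(\|a_j\|^2)\le2\sum_{u=1}^tG(t,u)\Bigl(\omega+\sum_{s=1}^{u-1}\frac{G(u,s)P(u,s)}{N_s}\Bigr)\le8\Gamma\omega .
\]
Hence $\E\|A\|^2\le8\Gamma\omega$. Apply Eq.~\eqref{eq:tal} to the inner products of $A$ with unit vectors, with $b=3\Gamma\omega$ and $\nu=8\Gamma\omega$. Since $\Gamma\omega x\le1$, we get $\|A\|^2\le C\Gamma\omega(1+x)$ with probability at least $1-e^{-x}$.

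For the remaining part of $U_t$, consider arrays $v=(v_{us})_{0\le s<u\le t}$ with entries in $[-1,1]$, and set
\[
F(v)=\sum_{u,s}G(t,u)\Xi(u,s)v_{us},\qquad |v|_G^2=\sum_{u,s}G(t,u)P(u,s)v_{us}^2 .
\]
Then $\sum_uG(t,u)y_u=\sup_v(F(v)-|v|_G^2)$. Cauchy--Schwarz gives $|F(v)|\le M|v|_G$, where $M^2=\sum_{u,s}G(t,u)\Xi(u,s)^2/P(u,s)$. Terms with $P(u,s)=0$ are omitted, as $\Xi(u,s)$ then vanishes almost surely. Since $\E\Xi(u,s)^2\le P(u,s)\sup\psi_{us}$, Lemma~\ref{lem:green} gives $\E M^2\le4\kappa$. The supremum is at most $M^2/4$, which proves $\E U_t\le9\kappa$.

Now let $W=\sup\{|F(v)|:|v|_G^2\le\alpha\}$, so that $\E W\le2\sqrt{\alpha\kappa}$. Before centering, a particle of generation $j$ contributes
\[
g_j=\sum_{u>j}\sum_sG(t,u)\psi_{us}v_{us}
\]
to $F(v)$. We have $|g_j|\le2\Gamma\omega$ and, by Cauchy--Schwarz, $g_j^2\le2\Gamma\omega\sum_{u>j}\sum_sG(t,u)\psi_{us}v_{us}^2$. Thus $\sum_jN_jp_j(g_j^2)\le2\Gamma\omega\alpha$. Take $\alpha$ to be a large universal multiple of $\kappa+\Gamma\omega x$. Then Eq.~\eqref{eq:tal} gives $W\le\alpha$ with probability at least $1-e^{-x}$. On that event, if $|v|_G^2>\alpha$, the array $\alpha v/|v|_G^2$ is admissible for $W$, so $F(v)\le|v|_G^2$. It follows that $\sup_v(F(v)-|v|_G^2)\le\alpha$.
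\end{proof}

\step{Stability of the Recursion}

The next lemma is deterministic. It compares the actual pool with the independent one through
\[
\hat P(u,s)=S_u(w_u\rho_{us}),\qquad
\epsilon_u=\sum_{s<u}\bigl|\hat P(u,s)-P(u,s)-\Xi(u,s)\bigr| .
\]

\begin{lemma}\label{lem:stable}
Let $c_1=10^{-5}$. Suppose that $1/n\le c_1$, $\max_{u\le t}U_u\le c_1$ and $\sum_{u\le t}\epsilon_u\le6/n$. Then, for all $u\le t$,
\[
|r_u-\ell_u|\le80U_u+240/n,\qquad |r_u|\le1/100 .
\]
\end{lemma}

\begin{proof}
Put $\Delta=r-\ell$, $\zeta_u=20\Var_u\ell+10y_u+10\epsilon_u$ and $Y_u=\sum_{s=1}^uG(u,s)\zeta_s$. Then
\[
Y_u=\zeta_u+P_uY\le20U_u+60/n\le80c_1 .
\]
We prove by induction that
\begin{equation}\label{eq:induct}
e^{80|\Delta_u|}\le1+320Y_u .
\end{equation}
This gives $|\Delta_u|\le4Y_u\le1/160$ and $|r_u|\le\sqrt{c_1}+320c_1\le1/100$, and so implies the lemma. The case $u=0$ is trivial.

Assume Eq.~\eqref{eq:induct} for all indices below $u$. Let $v_s=r_s-P_ur$ and $b=\Var_ur+y_u+\epsilon_u$. Then $\|v\|_\infty\le1$ and $b\le1/36$. Jensen's inequality and the bound $1/y\ge2-y$ give
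\[
2-\sum_s\rho_{us}e^{-v_s}\le\Bigl(\sum_s\rho_{us}e^{-v_s}\Bigr)^{-1}\le\sum_s\rho_{us}e^{v_s}.
\]
Since $e^y\le1+y+y^2$ on $[-1,1]$, it follows that
\begin{equation}\label{eq:harm}
\Bigl|\Bigl(\sum_s\rho_{us}e^{-v_s}\Bigr)^{-1}-\sum_s\rho_{us}(1+v_s)\Bigr|\le\sum_s\rho_{us}v_s^2 .
\end{equation}
The first term is $H_ue^{-P_ur}$. Multiply by $w_u$ and sum over the pool to get $|e^{r_u-P_ur}-\hat P_u(1+v)|\le\hat P_uv^2$. Using $P_uv=0$, and Eq.~\eqref{eq:offset} for the vectors $v$ and $v^2$, we obtain
\[
\bigl|e^{r_u-P_ur}-1-\xi_u\bigr|\le3b,\qquad |\xi_u|\le2\sqrt b .
\]
In particular $|e^{r_u-P_ur}-1|\le\frac52\sqrt b\le\frac12$. As $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$, this gives $|r_u-P_ur-\xi_u|\le10b$. Subtracting the recursion for $\ell$,
\begin{equation}\label{eq:quad}
|\Delta_u-P_u\Delta|\le20\Var_u\Delta+\zeta_u .
\end{equation}

An exponential (Hopf--Cole) transformation absorbs the variance term. For either sign, the vector $X_s=\pm80(\Delta_s-P_u\Delta)$ has entries in $[-1,1]$, where $e^X\ge1+X+X^2/3$. Therefore
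\[
\log P_ue^X\ge\log(1+P_uX^2/3)\ge P_uX^2/4=1600\Var_u\Delta .
\]
With Eq.~\eqref{eq:quad} and the induction hypothesis, this yields
\[
e^{\pm80\Delta_u}\le e^{80\zeta_u}P_ue^{\pm80\Delta}\le(1+160\zeta_u)(1+320P_uY)\le1+320Y_u .
\]
Here we used $80\zeta_u\le1$ and $320P_uY\le1$.
\end{proof}

\step{Coupling with Independent Particles}

Coupling particles with independent samples while propagating a warm start is the strategy of \citet{mms}. Condition~\ref{C2} is too weak to make the two sets of particles equal. We couple only their cells in a finite partition, in the spirit of \citet{bradley}. Property (T1) keeps the number of cells polynomial.

Fix a measurable $f$ with $|f|\le1$; it is needed only for Theorem~\ref{thm:post}. The \emph{cells} are the joint level sets of $\lfloor nf\rfloor$ and of the functions
\[
\one\{w_t>\omega\},\qquad \lfloor n^4\min(w_t,1)\rfloor,\qquad \lfloor n^4D_s/D_t\rfloor,\qquad 1\le s\le t\le T .
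\]
There are at most $3n^2$ displayed functions. Each is monotone in $\Lk$ and changes value at most $n^4$ times. Hence there are at most $(2n+1)(3n^6+1)\le12n^7$ cells. We say that generation $t$ \emph{matches} if $\theta_t^i$ and $\bar\theta_t^i$ lie in the same cell for every $i$.

\begin{lemma}\label{lem:couple}
PS and the independent particles can be coupled so that the following holds outside an event of probability at most $Cn^8\tau$. For each $t<T$, if $\max_{u\le t}|r_u|\le1$, then generation $t$ matches.
\end{lemma}

\begin{proof}
Set $\bar\theta_0^i=\theta_0^i$. Given all earlier pairs, draw the pairs $(\theta_t^i,\bar\theta_t^i)$ independently, with marginals $\eta_t\K_t$ and $p_t$ and with maximally coupled cell labels. The first coordinates form a run of PS. The second coordinates are independent, because the conditional law of each generation is a fixed product measure.

We define events $\Omega_t$ and deterministic sets $\mathcal B_t$ recursively, starting from $\mathcal B_0=\emptyset$. For $t\ge1$ let
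\[
\Omega_t=\Bigl\{\max_{u\le t}|r_u|\le1,\ \text{and }\theta_s^i\notin\mathcal B_s\text{ for all }s<t\text{ and all }i\Bigr\},\qquad
\mu_t=\E[\one_{\Omega_t}\eta_t].
\]
Let $\mathcal B_t$ be the positive set of a Hahn decomposition of $\mu_t\K_t-2p_t$. The event $\Omega_t$ is determined before generation $t$ is drawn. For $g\ge0$ and $1\le s<t$,
\[
\E[\one_{\Omega_t}g(\theta_s^i)]\le\mu_s\K_s(g\one_{\mathcal B_s^c})\le2p_s(g).
\]
The outer inequality also holds for $s=0$. On $\Omega_t$ we have $H_t/R_t\le e^2$, so Eq.~\eqref{eq:basic} gives $\mu_t(g)\le2e^2\pi(D_tw_tg)\le15p_t(g)$. By Condition~\ref{C2}, every measurable set $A$ satisfies
\begin{equation}\label{eq:warm}
\E\bigl[\one_{\Omega_t}|\eta_t\K_t(A)-p_t(A)|\bigr]\le\mu_t\bigl(|\K_t\one_A-p_t(A)|\bigr)\le15\tau .
\end{equation}
In particular $\mu_t\K_t(\mathcal B_t)\le p_t(\mathcal B_t)+15\tau\le\frac12\mu_t\K_t(\mathcal B_t)+15\tau$. Thus $\PP(\Omega_t,\ \theta_t^i\in\mathcal B_t)\le30\tau$. Summing Eq.~\eqref{eq:warm} over the cells shows that the probability that $\Omega_t$ occurs and a given pair of generation $t$ has different labels is at most $180n^7\tau$. Exclude both events for all $t$ and $i$. On what remains, induction on $t$ shows that $\max_{u\le t}|r_u|\le1$ implies $\Omega_t$, and hence that generation $t$ matches.
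\end{proof}

The total weight removed by truncation is
\[
\mathcal E=\sum_{t=1}^T\sum_{s<t}\bar S_t(w_t\rho_{ts}-\psi_{ts})\ge0 .
\]
By Condition~\ref{C1},
\[
\E\mathcal E\le\sum_{t=1}^T\Bigl(p_t(w_t>\omega)+\sum_{s=1}^{t-1}N_s\omega\,p_s(w_s>\omega)\Bigr)\le2n^2\tau\le\frac2n .
\]
Hence $\PP(\mathcal E\ge1/n)\le2n^3\tau$. Also, $\sum_{t,s}|P(t,s)-\pi(D_t\psi_{ts})|=\E\mathcal E$.

Let $\mathcal G$ be the event that the conclusion of Lemma~\ref{lem:couple} holds, $\mathcal E<1/n$, and $\max_{t\le T}U_t\le c_1$. Put $y=1/(\Gamma\omega)\ge1/\kappa$. For small $\kappa$, Lemma~\ref{lem:U} and a union bound give $\PP(\max_tU_t>c_1)\le2ne^{-cy}$. Since $n=\Gamma^2y\le ye^{2\kappa y}$, we conclude that
\begin{equation}\label{eq:bad}
\PP(\mathcal G^c)\le C\bigl(e^{-c/\kappa}+n^8\tau\bigr).
\end{equation}

Work on $\mathcal G$, and suppose that $|r_u|\le1$ for all $u<t$. Then generations $0,\dots,t-1$ match. Since $\mathcal E<\omega$, every point of $\bar S_u$ has $w_u\le\omega$. On a cell where $w_u\le\omega$, the function $w_u\rho_{us}=w_u(D_{s+1}-D_s)/D_u$, with $D_0=0$, varies by at most $3n^{-4}$. There are at most $n$ particles and $n^2$ pairs $(u,s)$, so
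\[
\sum_{u\le t}\epsilon_u\le3/n+\mathcal E+\E\mathcal E\le6/n .
\]
Lemma~\ref{lem:stable} now gives $|r_t|\le1/100$. By induction on $t$, all generations match on $\mathcal G$, and
\begin{equation}\label{eq:good}
|r_t-\ell_t|\le C(U_t+1/n),\qquad r_t^2\le C(U_t+1/n),\qquad |r_t|\le1/100,\qquad t\le T .
\end{equation}

\step{The Variance of the Linear Term}

We treat general invariant kernels here, for later use. Take $h_t\ge0$ from Eq.~\eqref{eq:h}. Invariance gives $\pi(D_th_{t-1})=\pi(D_{t+1}h_t)$, and the common value is $\pi(D_Tw_T)=1$.

\begin{lemma}\label{lem:energy}
Suppose that $V$ and all $\pi(D_{t+1}h_t^2)$ are finite, and let $Q=\sum_{t=0}^{T-1}N_tp_t(h_t^2)$. Then
\begin{gather}
Q=\frac1{\mathrm{ESS}_T}+\sum_{t=1}^{T-1}\Bigl(2N_tp_t(h_t\K_th_t)+N_t^2p_t\bigl(w_t(\K_th_t)^2\bigr)\Bigr),\label{eq:energy}\\
\sum_{t=1}^{T-1}N_tp_t(h_t)^2\le Q^{2/3}V^{1/3}.\label{eq:holder}
\end{gather}
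For the perfect kernels $\K_t(\theta,\cdot)=p_t$, we have $Q\le17V$ without any finiteness assumption.
\end{lemma}

\begin{proof}
Squaring the recursion gives
\[
\pi(D_th_{t-1}^2)=\pi(D_{t+1}h_t^2)-N_tp_t(h_t^2)+2N_tp_t(h_t\K_th_t)+N_t^2p_t\bigl(w_t(\K_th_t)^2\bigr).
\]
Summing over $1\le t<T$ proves Eq.~\eqref{eq:energy}. Next, $(p_th_t)^3=(D_th_t)(p_th_t^2)(p_tw_t)$ pointwise, and $\pi(D_th_t)\le1$. H\"older's inequality gives $p_t(h_t)^3\le p_t(h_t^2)/\mathrm{ESS}_t$. Hence
\[
N_tp_t(h_t)^2\le\bigl(N_tp_t(h_t^2)\bigr)^{2/3}\bigl(N_t/\mathrm{ESS}_t^2\bigr)^{1/3},
\]
and H\"older's inequality for sums proves Eq.~\eqref{eq:holder}.

For perfect kernels we may assume $V<\infty$. Then $h_t$ is a finite linear combination of the $w_u$ with $u>t$, and $\pi(D_{t+1}w_u^2)\le1/\mathrm{ESS}_u$, so the finiteness assumption holds. Since $N_tp_t(h_t)\le\pi(D_{t+1}h_t)=1$, Cauchy--Schwarz and Eq.~\eqref{eq:holder} give
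\[
\sum_{t=1}^{T-1}\frac{N_t^2p_t(h_t)^2}{\mathrm{ESS}_t}\le\sum_{t=1}^{T-1}\frac{N_tp_t(h_t)}{\mathrm{ESS}_t}\le Q^{1/3}V^{2/3}.
\]
By Eq.~\eqref{eq:energy}, $y=(Q/V)^{1/3}$ satisfies $y^3\le1+y+2y^2$. This forces $y\le2.55$, so $y^3\le17$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The variable $\ell_T$ is the centered sum of the independent terms $g_t(\bar\theta_t^i)$, where $g_t=\sum_{u>t}G(T,u)\psi_u\in[0,2\Gamma\omega]$. Let $\tilde g_t=\sum_{u>t}G(T,u)w_u\ge g_t$. For $1\le t<T$, the bound $P(u,t)\le N_tp_t(w_u)$ gives $G(T,t)\le N_tp_t(\tilde g_t)$. Thus $\tilde g_{t-1}\le\tilde g_t+N_tw_tp_t(\tilde g_t)$. By backward induction, $\tilde g_t$ is at most the function $h_t$ of the perfect kernels. Lemma~\ref{lem:energy} gives $\Var\ell_T\le17V$, and Bernstein's inequality gives
\[
\PP\bigl(|\ell_T|>\sqrt{34Vx}+2\Gamma\omega x\bigr)\le2e^{-x}.
\]
By Lemma~\ref{lem:U}, $U_T\le C\kappa x$ with probability at least $1-2e^{-x}$. Combine these bounds with Eqs.~\eqref{eq:bad} and~\eqref{eq:good}. The term $e^{-c/\kappa}$ is at most $e^{-x}$ when $\kappa x$ is small enough.
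\end{proof}

\subsection*{A.2 Concentration of Posterior Expectations}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Let $\varphi=f-\mathcal P(f)$ and work on $\mathcal G$. Eq.~\eqref{eq:harm} holds for every vector with entries in $[-1,1]$. With $v=r$ it gives $|H_T-1|\le2\sum_s\rho_{Ts}|r_s|$. By Eqs.~\eqref{eq:basic} and~\eqref{eq:offset},
\[
|R_T\eta_T(\varphi)-S_T(w_T\varphi)|\le4\hat P_T|r|\le4\bigl(P_T|r|+P_Tr^2+y_T+\epsilon_T\bigr).
\]
The definition of $U$ and Eq.~\eqref{eq:offset} give
\[
P_TU=U_T-\ell_T^2-y_T+(\ell_T-\xi_T)^2\le8U_T .
\]
By Eq.~\eqref{eq:good} and Jensen's inequality, the preceding difference is therefore at most $C\sqrt{U_T+1/n}$.

All generations match, $\mathcal E<1/n$, and $\bar S_T(w_T)\le1+|\xi_T|+1/n\le2$. Since $f$ varies by at most $1/n$ on a cell, it follows that $|S_T(w_T\varphi)-\bar S_T(\psi_T\varphi)|\le C/n$. Unconditionally, $\bar S_T(\psi_T\varphi)$ is a sum of independent terms bounded by $2\omega$. Its variance is at most $4\omega$. Because $\pi(D_Tw_T\varphi)=0$, its mean is at most $2\E\mathcal E\le4/n$ in absolute value. Bernstein's inequality bounds it by $C\sqrt{\kappa x}$ with probability at least $1-2e^{-x}$. Lemma~\ref{lem:U}, Eq.~\eqref{eq:bad} and the bound $R_T\ge1/2$ on $\mathcal G$ finish the proof.
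\end{proof}

\subsection*{A.3 Bias Magnitude}

\begin{proof}[Proof of Theorem~\ref{thm:bias}(a)]
Here $\|\cdot\|_k$ is the $L^k(\PP)$ norm, and $\lesssim$ hides a factor $C_\Gamma$. We repeatedly use $\sum_sN_s\omega=\Gamma$, $S_t(w_t)\le\Gamma$, and $\rho_{ts}\le N_s\omega$ for $s\ge1$.

\step{Moment Bounds}

A harmonic mean is at most the arithmetic mean, so $H_t\le1+\sum_{s=1}^{t-1}N_s\omega R_s$. Also $R_t\le\Gamma\sup H_t$. The discrete Gr\"onwall inequality gives the deterministic bounds $R_t,H_t\le\Gamma e^{\Gamma^2}$.

Let $I_t=\one\{\min_{s\le t}R_s\ge1/2\}$. The quantities $I_t$, $\eta_t$ and $H_{t+1}$ are determined before generation $t$ is drawn. From $H_t-1=H_t\sum_s\rho_{ts}(1-1/R_s)$ we get
\begin{equation}\label{eq:H}
I_{t-1}\sup|H_t-1|\lesssim\sum_{s=1}^{t-1}N_s\omega\,I_s|R_s-1| .
\end{equation}
Define the martingale increments $m_t(g)=\sum_i\bigl(g(\theta_t^i)-\eta_t\K_t(g)\bigr)$, where $\eta_0\K_0$ means $\pi$. Let
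\[
b_t=\sup_{|\varphi|\le1}\bigl\|I_{t-1}\bigl(R_t\eta_t(\varphi)-p_t(\varphi)\bigr)\bigr\|_6,
\]
the supremum being over deterministic functions. Then $\|I_{t-1}(R_t-1)\|_6\le b_t$, and $\|I_{t-1}(\eta_t-p_t)(\varphi)\|_6\le2b_t$ for $|\varphi|\le1$. By Eq.~\eqref{eq:basic} and invariance,
\[
R_t\eta_t(\varphi)-p_t(\varphi)=S_t\bigl(w_t\varphi(H_t-1)\bigr)+\sum_{s=0}^{t-1}m_s(w_t\varphi)+\sum_{s=1}^{t-1}N_s(\eta_s-p_s)\K_s(w_t\varphi).
\]
The middle term is a sum of at most $n$ martingale differences bounded by $2\omega$. By Azuma's inequality, its $L^6$ norm is at most $C\omega\sqrt n\lesssim\sqrt\omega$. With Eq.~\eqref{eq:H} we obtain $b_t\lesssim\sqrt\omega+\sum_{s=1}^{t-1}N_s\omega b_s$. The inequalities of Gr\"onwall and Markov give
\begin{equation}\label{eq:mom}
b_t\lesssim\sqrt\omega,\qquad \PP(I_T=0)\le\sum_{t=1}^T(2b_t)^6\lesssim\omega^2 .
\end{equation}
Since $R_t$ is bounded, it follows that
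\begin{equation}\label{eq:L4}
\|R_t-1\|_4+\|(\eta_t-p_t)(\varphi)\|_4\lesssim\sqrt\omega,\qquad|\varphi|\le1 .
\end{equation}
As $\omega=\Gamma/n$, this proves both mean squared error bounds.

\step{An Exact Decomposition}

We adapt the backward martingale decomposition of SMC \citep{dmbook}. The identity $D_{t+1}/H_{t+1}=D_t/H_t+N_tp_t/R_t$ can be rewritten as
\[
H_{t+1}=H_t+N_tw_tH_t\bigl(1-H_{t+1}/R_t\bigr).
\]
Combine it with $S_{t+1}=S_t+N_t\eta_t\K_t+m_t$ and Eq.~\eqref{eq:basic}. For bounded $g$ and $1\le t<T$, this gives
\begin{align*}
S_{t+1}(H_{t+1}g)={}&S_t\bigl(H_t(g+N_tw_t\K_tg)\bigr)+m_t(H_{t+1}g)\\
&+N_t\,\eta_t(\K_t-\mathrm{Id})\bigl((H_{t+1}-R_t)g\bigr).
\end{align*}
By invariance, $\eta_t$ can be replaced by $\eta_t-p_t$ in the last term. Fix $|\varphi|\le1$, and set $g_{T-1}=w_T\varphi$ and $g_{t-1}=g_t+N_tw_t\K_tg_t$. Then $|g_t|\le\omega e^\Gamma$, and invariance gives $N_0\pi(g_0)=\pi(D_Tg_{T-1})=\mathcal P(\varphi)$. Since $H_1=1$, iteration yields
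\begin{align}
R_T\eta_T(\varphi)-\mathcal P(\varphi)={}&\sum_{t=0}^{T-1}m_t(g_t)+\sum_{t=1}^{T-1}m_t\bigl((H_{t+1}-1)g_t\bigr)\notag\\
&+\sum_{t=1}^{T-1}N_t(\eta_t-p_t)(\K_t-\mathrm{Id})\bigl((H_{t+1}-R_t)g_t\bigr).\label{eq:exact}
\end{align}

\step{The Remainder}

In the last two sums, the $t$th term is bounded by $C_\Gamma N_t\omega$. By Eq.~\eqref{eq:mom}, multiplying each such term by $I_t$ changes the sums by at most $C_\Gamma\omega$ in $L^2$. After this change, the second sum is a martingale. By Eqs.~\eqref{eq:H} and~\eqref{eq:mom}, its variance is at most $C_\Gamma\sum_tN_t\omega^3\lesssim\omega^2$.

For the third sum, write
\[
H_{t+1}-R_t=(1-R_t)+\sum_{s=1}^t(1-1/R_s)\rho_{t+1,s}+\frac{(H_{t+1}-1)^2}{H_{t+1}} .
\]
Every term but the last is a random scalar times a deterministic function, so H\"older's inequality and the definition of $b_t$ apply. For the last term we use Eq.~\eqref{eq:H}, and the fact that $H_{t+1}\ge1/2$ when $I_t=1$. The $t$th summand therefore has $L^2$ norm at most
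\[
C_\Gamma N_t\omega\Bigl(b_t^2+\sum_{s=1}^tN_s\omega\,b_sb_t+\omega\Bigr)\lesssim N_t\omega^2 .
\]
Summing over $t$, we conclude that
\begin{equation}\label{eq:linear}
\Bigl\|R_T\eta_T(\varphi)-\mathcal P(\varphi)-\sum_{t=0}^{T-1}m_t(g_t)\Bigr\|_2\lesssim\omega .
\end{equation}
The martingale has mean zero. Taking $\varphi=1$ bounds the bias of the evidence. For the posterior expectation, take $\varphi=(f-\mathcal P(f))/2$ and write $\eta_T(\varphi)=R_T\eta_T(\varphi)-(R_T-1)\eta_T(\varphi)$. By Eqs.~\eqref{eq:linear} and~\eqref{eq:L4}, both terms have mean at most $C_\Gamma\omega$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}(b)]
Let $\Lk_*=\sup\Lk$. If $\Zh_s\le\Lk_*^{\beta_s}$ for all $s<t$, then $\Lk^{\beta_s}/\Zh_s\ge(\Lk/\Lk_*)^{\beta_t}$, and Eq.~\eqref{eq:ps} gives $\Zh_t\le\Lk_*^{\beta_t}$. Thus $|R_T-1|\le\Lk_*/\Z$ always, which settles the case $n^8\tau>1$. Otherwise, Eq.~\eqref{eq:good} gives $|R_T-1-\ell_T|\le C(U_T+1/n)$ on $\mathcal G$. Since $\E\ell_T=0$ and $|\ell_T|\le1+U_T$,
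\[
|\E R_T-1|\le C(\E U_T+1/n)+(1+\Lk_*/\Z)\,\PP(\mathcal G^c).
\]
Lemma~\ref{lem:U} and Eq.~\eqref{eq:bad} complete the proof.
\end{proof}

\subsection*{A.4 Mixing Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
For $\varphi=1$, the functions $g_t$ of Section A.3 equal $h_t$. The martingale in Eq.~\eqref{eq:linear} has variance $\sum_tN_t\E\Var_{\eta_t\K_t}(h_t)\lesssim\omega$. By Eq.~\eqref{eq:L4} and $|h_t|\le\omega e^\Gamma$, this variance differs from $\sigma^2$ by at most $C_\Gamma n\omega^{5/2}$. Together with Eq.~\eqref{eq:linear}, this gives $|\E(R_T-1)^2-\sigma^2|\lesssim\omega^{3/2}$, which is the first assertion.

(a) The contraction assumption gives
\[
p_t(h_t\K_th_t)\le p_t(h_t)^2+\lambda p_t(h_t^2),\qquad
p_t\bigl((\K_th_t)^2\bigr)\le p_t(h_t)^2+\lambda^2p_t(h_t^2).
\]
By Lemma~\ref{lem:energy}, $(1-2\lambda-a\lambda^2)Q\le V+(2+a)Q^{2/3}V^{1/3}$. Either $Q\le V$, or the right side is at most $(3+a)Q^{2/3}V^{1/3}$. In both cases the claim follows from $\sigma^2\le Q$.

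(b) Here $\K_th_t\ge\lambda h_t$, and $1+\lambda N_tw_t\ge(1+N_tw_t)^\lambda=(D_{t+1}/D_t)^\lambda$. Hence $h_0\ge w_T(D_T/N_0)^\lambda$, and
\[
N_0\pi(h_0^2)\ge N_0^{1-2\lambda}\,\mathcal P\bigl(p_T^{2\lambda-1}w_T^{2-2\lambda}\bigr).
\]
Since $\mathcal P(1/w_T)=n$, Jensen's inequality gives $\mathcal P(\log w_T)\ge-\log n$. A second application of Jensen's inequality, with $N_0\le n$, bounds the right side from below by $n^{-1}\exp\{(2\lambda-1)\mathrm{KL}(\mathcal P\|\pi)\}$. Finally, $N_0\pi(h_0)=1$ gives $\sigma^2\ge N_0\pi(h_0^2)-1/N_0$.
\end{proof}

\subsection*{A.5 Sample Complexity}

\begin{proof}[Proof of Corollary~\ref{cor}]
Fix $t=2mj+i$ with $1\le i\le2m$. For $1\le k\le m$, let $s(k)=\max(t-k,0)$. The schedule satisfies
\[
b_j\le\beta_{s(k)}\le\beta_t\le b_{j+1},\qquad
\beta_t-\beta_{s(k)}\le\frac km(b_{j+1}-b_j),\qquad
D_t\ge N\sum_{k=1}^mp_{s(k)} .
\]
Subtract an affine function from $z$ so that it vanishes at $b_j$ and $b_{j+1}$. By Eq.~\eqref{eq:ladder} and convexity, $z\le\log2$ on $[b_j,2b_{j+1}-b_j]$. For $\beta\in[b_j,b_{j+1}]$, convexity then gives $0\ge z(\beta)\ge-z(2b_{j+1}-\beta)\ge-\log2$. For $s=s(k)$ and $0<\nu\le m/k$, we obtain
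\begin{equation}\label{eq:ratio}
\log p_t\bigl((p_t/p_s)^\nu\bigr)=z\bigl(\beta_t+\nu(\beta_t-\beta_s)\bigr)-(1+\nu)z(\beta_t)+\nu z(\beta_s)\le(\nu+2)\log2 ,
\end{equation}
since the middle expression is unchanged by the subtraction.

The inequality between harmonic and arithmetic means gives $w_t\le(Nm^2)^{-1}\sum_kp_t/p_{s(k)}$. Eq.~\eqref{eq:ratio} with $\nu=1$ then yields $\mathrm{ESS}_t\ge mN/8$. Therefore $V\le CJ^2/n$.

Next take $k=\lfloor m/q\rfloor\ge m/(2q)$ and $\nu=q$. By Markov's inequality, $p_t(p_t/p_{s(k)}>2e)\le4e^{-q}=\tau$. Outside that set, (T2) gives $D_t\ge kNp_t/(2e)$. Condition~\ref{C1} thus holds with $\omega=4eq/(mN)$. Then $\Gamma\le12eJq\le6en$, so $\log(e\Gamma)\le Cq$ and $\kappa\le CJ^2q^3/n$. Apply Theorem~\ref{thm:main} with $x=\log(1/\delta)\le q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
The $n$ variables $X_t^i=\theta_t^i-\beta_t\Lambda$ are independent standard Gaussians. Let $\bar X$ be their average. By Eq.~\eqref{eq:ps} and induction on $t$, adding a number $a$ to every particle multiplies $\Zh_t$ by $e^{\beta_t\Lambda a}$. Hence $\log\Zh-\Lambda\bar X$ is a function of the residuals $X_t^i-\bar X$, which are independent of $\bar X$. Given the residuals, $\log\Zh$ is Gaussian with variance $\Lambda^2/n$. Among intervals of length $2\varepsilon$, the one centered at its mean has the largest probability.
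\end{proof}

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2005)]{bbm}
P.~L. Bartlett, O.~Bousquet, and S.~Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33, 2005.

\bibitem[Bradley(1983)]{bradley}
R.~C. Bradley. Approximation theorems for strongly mixing random variables. \emph{Michigan Mathematical Journal}, 30, 1983.

\bibitem[Cornuet et~al.(2012)]{amis}
J.-M. Cornuet, J.-M. Marin, A.~Mira, and C.~P. Robert. Adaptive multiple importance sampling. \emph{Scandinavian Journal of Statistics}, 39, 2012.

\bibitem[Dau and Chopin(2022)]{dau}
H.-D. Dau and N.~Chopin. Waste-free sequential Monte Carlo. \emph{Journal of the Royal Statistical Society B}, 84, 2022.

\bibitem[Del~Moral(2004)]{dmbook}
P.~Del~Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.

\bibitem[Del~Moral et~al.(2006)]{ddj}
P.~Del~Moral, A.~Doucet, and A.~Jasra. Sequential Monte Carlo samplers. \emph{Journal of the Royal Statistical Society B}, 68, 2006.

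\bibitem[Del~Moral and Miclo(2004)]{dm}
P.~Del~Moral and L.~Miclo. On convergence of chains with occupational self-interactions. \emph{Proceedings of the Royal Society A}, 460, 2004.

\bibitem[Guo et~al.(2026)]{guo}
H.~Guo, H.~Liu, X.~Yang, Y.~Yin, and Y.~Zhang. Optimal simulated annealing for partition function estimation. arXiv:2609.20337, 2026.

\bibitem[Janson(2004)]{janson}
S.~Janson. Functional limit theorems for multitype branching processes and generalized P\'olya urns. \emph{Stochastic Processes and their Applications}, 110, 2004.

\bibitem[Karamanis and Seljak(2024)]{ks}
M.~Karamanis and U.~Seljak. Persistent sampling: Enhancing the efficiency of sequential Monte Carlo. arXiv:2407.20722, 2024.

\bibitem[Le~Fay et~al.(2026)]{lcv}
Y.~Le~Fay, N.~Chopin, and M.~Vihola. On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352, 2026.

\bibitem[Liang et~al.(2015)]{lrs}
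T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}, 2015.

\bibitem[Marion et~al.(2023)]{mms}
J.~Marion, J.~Mathews, and S.~C. Schmidler. Finite-sample complexity of sequential Monte Carlo estimators. \emph{Annals of Statistics}, 51, 2023.

\bibitem[Massart(2000)]{massart}
P.~Massart. About the constants in Talagrand's concentration inequalities for empirical processes. \emph{Annals of Probability}, 28, 2000.

\bibitem[Micaletto(2026)]{mic}
G.~Micaletto. Finite-sample bounds for estimating normalizing constants by classification. arXiv:2610.17403, 2026.

\bibitem[Shirts and Chodera(2008)]{mbar}
M.~R. Shirts and J.~D. Chodera. Statistically optimal analysis of samples from multiple equilibrium states. \emph{Journal of Chemical Physics}, 129, 2008.

\bibitem[\v{S}tefankovi\v{c} et~al.(2009)]{svv}
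D.~\v{S}tefankovi\v{c}, S.~Vempala, and E.~Vigoda. Adaptive simulated annealing: A near-optimal connection between sampling and counting. \emph{Journal of the ACM}, 56, 2009.

\bibitem[Talagrand(1996)]{tal}
M.~Talagrand. New concentration inequalities in product spaces. \emph{Inventiones Mathematicae}, 126, 1996.

\bibitem[Veach and Guibas(1995)]{veach}
E.~Veach and L.~J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. In \emph{SIGGRAPH}, 1995.

\end{thebibliography}

\end{document}
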